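\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bbb}{\mathbf{B}}
\newcommand{\bbi}{\mathbf{I}}
\newcommand{\lam}{\underline{\lambda}}

\begin{document}

\title{A Short Convergence Proof for the\\ Gauss-Newton Stage of GESPAR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Shechtman, Beck and Eldar for the
damped Gauss-Newton method, the inner solver of their sparse phase
retrieval algorithm GESPAR. For quadratic measurements, the Gauss-Newton
point is an average of two vectors, as in Heron's rule for square roots.
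Consequently, the iterates and all trial points of the line search lie in
one explicit ball. The theorem, including its rate, then follows from
Taylor's formula and a telescoping sum. The proof uses no level sets and no
bound on the search direction. It also shows that one of the two original
hypotheses, positive definiteness of the sum of the measurement matrices,
can be dropped.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitudes of linear
measurements, and so amounts to solving a system of quadratic equations.
For sparse signals, Shechtman, Beck and Eldar \cite{gespar} introduced
GESPAR, which searches over supports and fits the data on each support by a
damped Gauss-Newton (DGN) method. Their Theorem~1 states that the gradients
at the DGN iterates tend to zero, the smallest of the first $k$ having norm
$O(1/\sqrt{k})$. It assumes that the Jacobians at the iterates have
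uniformly full column rank, and that the measurement matrices have a
positive definite sum.

One route to such results is the general theory of line-search methods.
Convergence of Gauss-Newton with Wolfe steps is deduced from Zoutendijk's
condition in \cite[Sec.~10.3]{NW}, and this argument is adapted to
backtracking in \cite[Thm.~A.4]{CKLN}. The theory needs a Lipschitz
constant for the gradient in the region where the method operates. Here the
objective is quartic, so such a region must be found first.

The direct proof in \cite{gespar} finds one in several stages. Monotonicity
places the iterates in a level set, and positive definiteness places that
set in a ball. Rejected trial points need not lie in the level set.
Therefore the ball is doubled, the search direction is bounded, and a
further threshold on the stepsize is introduced to keep trial points in the
larger ball. Only then can the line search be analyzed.

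In this paper we replace all of these stages by one identity. If $J$ is the
Jacobian at $\bz$, $J^{\dagger}$ its pseudoinverse and $\by$ the data, then
the Gauss-Newton point is
\[
\tilde{\bz}=\tfrac12\big(\bz+2J^{\dagger}\by\big).
\]
For the scalar equation $z^2=y$ this is Heron's rule
$\tilde z=\frac12(z+y/z)$. The rank assumption bounds $J^{\dagger}\by$. By
convexity, a large enough ball then contains every point that the method
tries, whether or not the objective decreases there.

The averaging form itself is known. For low-rank matrix recovery it appears
as the ``averaging variant'' of Zilber and Nadler \cite[Sec.~2]{ZN}. The
sufficient-decrease estimate that completes our proof is the classical one
of Armijo \cite{Armijo}, which is also used in \cite{gespar}. What we add
is the use of the averaging form to confine the whole line search, which
shortens the proof and removes a hypothesis.

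Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:dgn} recalls
the method, states the theorem and discusses its assumptions. The Appendix
contains the entire proof, starting from the definition of the algorithm.

\section{Problem Formulation}\label{sec:problem}

Let $\bbb_1,\ldots,\bbb_N\in\real^{s\times s}$ be symmetric matrices and
let $\by\in\real^N$. The problem to be solved is
\begin{equation}\label{eq:problem}
\min_{\bz\in\real^s}\; g(\bz)\equiv\sum_{i=1}^N h_i(\bz)^2,
\qquad h_i(\bz)=\bz^T\bbb_i\bz-y_i.
\end{equation}
In GESPAR, $\bbb_i$ is the $i$th measurement matrix restricted to the
current support. We impose no sign condition on $\bbb_i$ or $y_i$.

The Jacobian $J(\bz)$ of $\bh=(h_1,\ldots,h_N)^T$ has rows
$2(\bbb_i\bz)^T$, and $\nabla g(\bz)=2J(\bz)^T\bh(\bz)$. Norms are
Euclidean for vectors and spectral for matrices. For $J$ of full column
rank we write $J^{\dagger}=(J^TJ)^{-1}J^T$, so that $J^{\dagger}J=\bbi$ and
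$\|J^{\dagger}\|=\lambda_{\min}(J^TJ)^{-1/2}$.

\section{The Damped Gauss-Newton Method}\label{sec:dgn}

\subsection{The Iteration and Its Convergence}

Algorithm~\ref{alg:dgn} is the DGN method of \cite{gespar}, run without a
stopping rule so that it produces an infinite sequence. If $\bd_k=\bo$,
which by \eqref{eq:key} below happens exactly when $\bz_{k-1}$ is
stationary, then no stepsize passes the strict test \eqref{eq:test}. In
that case we set $\bz_k=\bz_{k-1}$ and $t_k=t_{k-1}$.

\begin{algorithm}[t]
\caption{DGN for problem \eqref{eq:problem}}\label{alg:dgn}
\textbf{Initialization:} $\bz_0\in\real^s$ and $t_0=\frac12$.

\smallskip
\textbf{Step $k\geq1$:} Write $\bz=\bz_{k-1}$.
\begin{enumerate}
\item Let $\bb_k$ have entries $y_i+\bz^T\bbb_i\bz$, and put
\[
\tilde{\bz}_k=J(\bz)^{\dagger}\bb_k,\qquad \bd_k=\bz-\tilde{\bz}_k.
\]
\item With $u=\min\{2t_{k-1},1\}$, let $t_k$ be the first of the trial
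values $t=u,u/2,u/4,\ldots$ that satisfies
\begin{equation}\label{eq:test}
g(\bz-t\bd_k)<g(\bz)-\tfrac{t}{2}\nabla g(\bz)^T\bd_k.
\end{equation}
\item Put $\bz_k=\bz-t_k\bd_k$.
\end{enumerate}
\end{algorithm}

The result below is \cite[Thm.~1]{gespar} without the hypothesis
$\sum_i\bbb_i\succ\bo$.

\begin{theorem}\label{thm:main}
Suppose that the iterates of Algorithm~\ref{alg:dgn} satisfy
\begin{equation}\label{eq:rank}
\lambda_{\min}\big(J(\bz_k)^TJ(\bz_k)\big)\geq\lam>0,\qquad k\geq0.
\end{equation}
Then $\nabla g(\bz_k)\to\bo$, all limit points of $\{\bz_k\}$ are
stationary for $g$, and for some $C>0$ and all $k\geq1$,
\begin{equation}\label{eq:rate}
\min_{p=1,\ldots,k}\|\nabla g(\bz_p)\|\leq
\frac{\sqrt{g(\bz_0)}}{C\sqrt{k+1}}.
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The proof yields $C=\sqrt{\lam}/(2M)$, where $M$ is any common bound for
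$\|\nabla^2g\|$ and $\|2J^TJ\|$ on the ball about the origin of radius
$R=\max\{\|\bz_0\|,2\|\by\|/\sqrt{\lam}\}$. If an explicit value is wanted,
put $\beta=(\sum_i\|\bbb_i\|^2)^{1/2}$. On this ball $\|J\|\leq2\beta R$
and $\|\bh\|\leq\beta R^2+\|\by\|$. Since
$\nabla^2g=2J^TJ+4\sum_ih_i\bbb_i$, one may take
$M=12\beta^2R^2+4\beta\|\by\|$.

\subsection{Effect of Dropping Positive Definiteness}

For Fourier measurements in the standard basis, $\sum_i\bbb_i=N\bbi$, so
the dropped hypothesis holds automatically. For general quadratic
measurements, Theorem~\ref{thm:main} covers additional cases, including
some with unbounded level sets.

As an example, let $\bz=(a,c)$, $\bh(\bz)=(a^2-1,\,ac)$ and $\bz_0=(2,1)$.
Here $\bbb_1+\bbb_2$ is indefinite. The level set $\{g\leq g(\bz_0)\}$
contains the whole line $a=0$, since $g(0,c)=1<13=g(\bz_0)$. We have
\[
J=\begin{pmatrix}2a&0\\ c&a\end{pmatrix},\qquad
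\tilde{\bz}=\frac12\Big(a+\frac1a,\;c-\frac{c}{a^2}\Big).
\]
The map $\bz\mapsto\tilde{\bz}$ sends the convex set $[1,2]\times[0,1]$
into itself, so the iterates remain there. On this set
\[
\lambda_{\min}(J^TJ)\geq\frac{\det(J^TJ)}{\operatorname{tr}(J^TJ)}
=\frac{4a^4}{5a^2+c^2}\geq\frac23,
\]
and hence Theorem~\ref{thm:main} applies.

\section{Conclusion}

We gave a short proof of the convergence theorem for the inner solver of
GESPAR. Written as a Heron-type average, the Gauss-Newton step keeps the
entire line search in a fixed ball, and only the classical Armijo estimate
remains to be made. All conclusions of the original theorem hold under its
rank assumption alone.

\appendix[Proof of Theorem~\ref{thm:main}]

At step $k$, write $\bz=\bz_{k-1}$, $\bd=\bd_k$, $J=J(\bz)$ and $H=2J^TJ$.
The entries of $J\bz$ are $2\bz^T\bbb_i\bz$, so
$\bb_k=\frac12J\bz+\by=J\bz-\bh(\bz)$. Applying $J^{\dagger}$ to these two
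expressions gives
\begin{equation}\label{eq:key}
\tilde{\bz}_k=\tfrac12\big(\bz+2J^{\dagger}\by\big),\qquad
\bd=H^{-1}\nabla g(\bz).
\end{equation}

Let $K$ be the closed ball about the origin of radius
$\max\{\|\bz_0\|,2\|\by\|/\sqrt{\lam}\}$. By \eqref{eq:rank},
$2J^{\dagger}\by\in K$. Thus if $\bz\in K$, then $K$ contains the midpoint
$\tilde{\bz}_k$, and with it every point
$\bz-t\bd=(1-t)\bz+t\tilde{\bz}_k$, $0\leq t\leq1$. By induction, all
iterates and trial points lie in $K$. Let $M$ bound the continuous
functions $\|\nabla^2g(\cdot)\|$ and $\|2J(\cdot)^TJ(\cdot)\|$ on $K$. Then
$2\lam\bbi\preceq H\preceq M\bbi$.

Suppose that $\bd\neq\bo$ and that a trial value $t$ fails the test
\eqref{eq:test}. Taylor's formula on $K$, the failure of the test, and
$\nabla g(\bz)=H\bd$ give, in this order,
\begin{align*}
\tfrac{M}{2}t^2\|\bd\|^2
&\geq g(\bz-t\bd)-g(\bz)+t\nabla g(\bz)^T\bd\\
&\geq\tfrac t2\nabla g(\bz)^T\bd\;\geq\;t\lam\|\bd\|^2 .
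\end{align*}
Hence only values $t\geq2\lam/M$ are rejected, and backtracking terminates.
The stepsize starts at $t_0=\frac12\geq\lam/M$ and, as $u\geq t_{k-1}$,
decreases only when a rejected value is halved. Therefore $t_k\geq\lam/M$
for all $k$. By \eqref{eq:test} and \eqref{eq:key},
\begin{align*}
g(\bz_{k-1})-g(\bz_k)
&\geq\frac{t_k}{2}\nabla g(\bz)^TH^{-1}\nabla g(\bz)\\
&\geq\frac{\lam}{2M^2}\|\nabla g(\bz_{k-1})\|^2,
\end{align*}
which also holds trivially when $\bd=\bo$. Summing over $k$ and using
$g\geq0$, we obtain
\[
\sum_{p=0}^{\infty}\|\nabla g(\bz_p)\|^2\leq\frac{2M^2}{\lam}\,g(\bz_0).
\]
Thus $\nabla g(\bz_p)\to\bo$, and by continuity $\nabla g$ vanishes at
every limit point. Finally, the smallest of the terms with $p=1,\ldots,k$
is at most $\frac1k\leq\frac2{k+1}$ times the sum. This is \eqref{eq:rate}
with $C=\sqrt{\lam}/(2M)$. \hfill$\Box$

\end{document}
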